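# Tame one-row minimal functions are averages of piecewise linear ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The valid functions of Gomory and Johnson turn rows of a simplex tableau into cutting planes, and those used in practice are piecewise linear. Di Summa proved that a continuous piecewise $\mathcal C^2$ one-row function that is not piecewise linear is never extreme. This leaves open whether such a function is implied by piecewise linear ones. We consider tame functions, i.e., functions definable in an o-minimal structure. They include the piecewise algebraic and piecewise analytic functions, and they need not be continuous. We prove that every tame one-row minimal function is exactly an average of piecewise linear minimal functions with a bounded number of pieces. For $k$ polynomial pieces of degree at most $d$, $O(k^3d^3)$ linear pieces suffice. Consequently, all the cuts generated by a tame one-row valid function are implied by piecewise linear functions whose number of pieces does not depend on the columns of the instance. The representation fails for some piecewise $\mathcal C^\infty$ function in one row, and for some piecewise quadratic function in any larger number of rows.

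## 1 Introduction

The infinite group relaxation of Gomory and Johnson [10, 11] describes cutting planes by means of functions: the coefficient of a variable in the cut is obtained by evaluating a fixed function at the column of that variable. The classical examples are piecewise linear, and a basic question of the theory is whether anything is gained by using other functions. In this paper we answer this question for one-row functions given by a formula, in a broad sense of this term. We refer to [4] for a survey of the model.

Fix a number of rows $n\ge1$ and $b\in[0,1)^n\setminus\{0\}$. A function $\pi:\mathbb R^n\to\mathbb R_+$ is *valid* if $\pi(x_1)+\dots+\pi(x_m)\ge1$ whenever $x_1+\dots+x_m\in b+\mathbb Z^n$. We only consider valid functions that are periodic modulo $\mathbb Z^n$. Given columns $r_1,\dots,r_m$, a valid function generates the cut
$$\sum_{j=1}^m\pi(r_j)s_j\ge1\tag{1}$$
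for the *corner polyhedron* $\operatorname{conv}\{s\in\mathbb Z_+^m:\sum_j r_js_j\in b+\mathbb Z^n\}$. A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not a proper convex combination of two distinct valid functions.

Define $T:=\{(x,y,z):x+y+z=b\}$ and, for any function $f$,
$$S_f(x,y,z):=f(x)+f(y)+f(z).$$
We use the characterization of minimality from [10] in the following form.

**Theorem 1.** *A bounded periodic function $\pi:\mathbb R^n\to\mathbb R$ is a minimal valid function if and only if $\pi(0)=0$, $\pi(x)+\pi(b-x)=1$ for every $x$, and $S_\pi\ge1$ on $T$.*

The second condition is called *symmetry*. Given symmetry, the third condition is subadditivity, and nonnegativity follows from $k\pi(x)\ge\pi(kx)\ge\inf\pi$ by letting $k\to\infty$.

Unless otherwise stated, $n=1$. A function is *piecewise linear with at most $N$ pieces* if there are points $0=v_0<\dots<v_m=1$, with $m\le N$, such that it is affine on every open interval $(v_{i-1},v_i)$. Piecewise polynomial functions are defined in the same way, so both may be discontinuous. As in [7], *piecewise $\mathcal C^r$* means of class $\mathcal C^r$ on every closed interval $[v_{i-1},v_i]$, which implies continuity.

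Gomory and Johnson [12] conjectured that continuous extreme functions are piecewise linear. Basu, Conforti, Cornuéjols and Zambelli [1] disproved this by a limiting construction (see also [2]). Di Summa [7] then showed that the conjecture holds for piecewise $\mathcal C^2$ functions. His proof writes a minimal function with a curved piece as the midpoint of two nearby functions, which are again curved. It does not tell us whether the function is implied by piecewise linear ones.

For a single instance with rational data, piecewise linear functions do suffice: one interpolates $\pi$ on the grid $\frac1q\mathbb Z$, where $q$ is a common denominator of the data (see [4], and [3] for related results in several rows). However, the interpolant depends on the instance and has up to $q$ pieces, a number that can be exponential in the encoding length. A short nonlinear formula might therefore do the work of arbitrarily complicated piecewise linear functions. We show that in one row this does not happen.

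Fix an o-minimal structure on the real field [8], and call a set or function *tame* if it is definable in this structure. A periodic function is called tame if its restriction to $[0,1]^n$ is. The reader may think of semialgebraic functions. By [9], one may also allow every function built in finitely many steps from arithmetic operations, real powers, $\exp$, $\log$, analytic functions restricted to compact intervals, and case distinctions. Tame functions may have jumps and infinite slopes.

We say that $\pi$ is an *average* of functions in a class $\mathcal F$ if there is a random function $\varphi\in\mathcal F$ such that, for every $x$, the value $\varphi(x)$ is measurable and $\mathbb E\varphi(x)=\pi(x)$. Our main result is the following.

**Theorem 2.** *Let $\pi$ be a tame one-row minimal function. There exists $N$ such that $\pi$ is an average of piecewise linear minimal functions with at most $N$ pieces, which are continuous wherever $\pi$ is. If $\pi$ is piecewise polynomial with $k$ pieces of degree at most $d\ge1$, one can take $N=O(k^3d^3)$, with an absolute constant.*

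In particular, tame one-row extreme functions are piecewise linear (Corollary 9). For tame functions, this settles the discontinuous case raised in [7]. The consequences for cutting planes do not require minimality.

**Theorem 3.** *For every tame one-row valid function $\pi$ there exists $N$ such that the following hold for all $m$ and all $r_1,\dots,r_m\in\mathbb R$.*

(i) *On $\mathbb R^m_+$, the cut (1) is implied by a convex combination of at most $m+1$ cuts generated by piecewise linear valid functions with at most $N$ pieces.*

(ii) *If the corner polyhedron is full-dimensional and (1) defines a facet of it, then (1) is itself generated by one such function.*

Piecewise $\mathcal C^2$ functions need not be tame. For them we obtain a representation with countably many kinks, which contains the theorem of [7].

**Theorem 4.** *Every piecewise $\mathcal C^2$ one-row minimal function is an average of minimal functions that on $[0,1]$ have the form $\sum_{j\ge1}c_j\max\{x-a_j,0\}$, with $a_j\in[0,1]$ and $\sum_j|c_j|<\infty$.*

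Finally, in Theorem 2 one can neither replace tameness with smoothness nor add a second row, even if the bound on the number of pieces is dropped.

**Theorem 5.** *For every $n\ge1$ and $b\in[0,1)^n\setminus\{0\}$ there is a Lipschitz minimal function $\pi$ that is not an average of piecewise linear minimal functions, and such that:*

(i) *if $n=1$, then $\pi$ is piecewise $\mathcal C^\infty$;*

(ii) *if $n\ge2$, then $[0,1]^n$ splits into finitely many semialgebraic sets on each of which $\pi$ is a polynomial of degree at most two.*

Two ideas are taken from [7]: slopes agree at triples where subadditivity is tight, and the derivative of a perturbation should be a function of $\pi'$. The new point is that a *nondecreasing* change of slopes need not be small. For a tame function it preserves minimality as soon as finitely many linear equations hold. We can then apply the decomposition of a measure into finitely supported measures with the same moments, due to von Weizsäcker and Winkler [14].

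Theorems 2–5 are proved in Sections 2–5, respectively. Section 6 collects some remarks.

## 2 Proof of the main theorem

We use three standard facts [8, Chapters 1, 3 and 7].

- (T1) Sets and functions defined from tame ones by first-order formulas, such as derivatives and infima, are tame. A tame subset of $\mathbb R$ is a finite union of points and intervals.
- (T2) Outside a finite set, the domain of a tame function of one variable splits into finitely many open intervals on each of which the function is $\mathcal C^1$ with monotone derivative.
- (T3) A tame set is a finite union of connected $\mathcal C^1$ submanifolds.

Let $\pi$ be a one-row minimal function. We assume that there is a periodic set $B$, finite modulo 1, such that $\pi$ is $\mathcal C^1$ on $D:=\mathbb R\setminus B$ and $\pi'$ is integrable on $[0,1]$. This holds for piecewise $\mathcal C^2$ functions. It also holds for tame functions, by (T2) and the boundedness of $\pi$.

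By enlarging $B$, we assume that $0\in B$ and $b-B=B$. The *cells* are the points of $B$ and the connected components of $D$. A *face* is a nonempty set of the form $T\cap(C_1\times C_2\times C_3)$, where $C_1,C_2,C_3$ are cells.

### 2.1 Changing the slopes

A triple in $T$ is *stationary* if $\pi'$ takes the same value at all of its coordinates that lie in $D$. In particular, a triple with at most one coordinate in $D$ is stationary.

Given a nondecreasing function $Q:\mathbb R\to\mathbb R$ such that $Q\circ\pi'$ is integrable on $[0,1]$, define
$$\gamma_Q(x):=\int_0^x\big(Q(\pi'(u))-\pi'(u)\big)\,du.$$
Thus $\pi+\gamma_Q$ is obtained from $\pi$ by replacing every slope $p$ with $Q(p)$ and keeping the jumps.

**Lemma 6.** *If $\gamma_Q(1)=0$ and $S_{\gamma_Q}$ vanishes at every stationary triple, then $\pi+\gamma_Q$ is minimal.*

*Proof.* The function $\gamma:=\gamma_Q$ is continuous and periodic, with $\gamma(0)=0$. By symmetry, $\pi'(x)=\pi'(b-x)$ for $x\in D$. Hence every triple $(0,x,b-x)$ is stationary. This gives $\gamma(x)+\gamma(b-x)=0$, so $\pi+\gamma$ is symmetric.

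Fix $\theta\in(0,1)$ and a face $F=T\cap(C_1\times C_2\times C_3)$. Its closure is the compact set $\overline F=T\cap(\overline C_1\times\overline C_2\times\overline C_3)$. Since $\pi'$ is integrable, $\pi|_{C_i}$ has a continuous extension $\pi_i$ to $\overline C_i$. Put
$$G(x,y,z):=\pi_1(x)+\pi_2(y)+\pi_3(z).$$
Then $G=S_\pi$ on $F$, so $G\ge1$ on $\overline F$.

Let $w$ minimize $G+\theta S_\gamma$ over $\overline F$. We claim that $w$ is stationary. Otherwise, two of its coordinates $x,y\in D$ satisfy $\pi'(x)>\pi'(y)$. For small $\varepsilon>0$, replacing them with $x-\varepsilon$ and $y+\varepsilon$ gives another point of $\overline F$. The objective changes by
$$\int_0^\varepsilon\big(Q_\theta(\pi'(y+u))-Q_\theta(\pi'(x-u))\big)\,du,\qquad\text{where } Q_\theta(p):=(1-\theta)p+\theta Q(p).$$
This is negative for small $\varepsilon$, because $Q_\theta$ is strictly increasing and $\pi'$ is continuous on $D$. The claim follows.

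The minimum value is therefore $G(w)\ge1$. As the faces cover $T$, we obtain $S_\pi+\theta S_\gamma\ge1$ on $T$. Now let $\theta\to1$ and apply Theorem 1. □

### 2.2 Finding a finite set of test points

**Lemma 7.** *If $\pi$ is tame, there is a finite set $X$, with $\{0,1\}\subseteq X\subseteq[0,1]$, such that $\pi+\gamma_Q$ is minimal whenever $\gamma_Q$ vanishes on $X$. If $\pi$ has $k$ polynomial pieces of degree at most $d$, one can take $|X|=O(k^2d^2)$.*

*Proof.* Let $F$ be one of the finitely many faces contained in $\{(x,y,z)\in T:0\le x,y\le1\}$, and let $\Sigma_F$ be the set of its stationary triples. By (T1) and (T3), $\Sigma_F$ is a finite union of connected $\mathcal C^1$ submanifolds.

Let $w(t)=(x(t),y(t),z(t))$, $t\in[0,1]$, be a $\mathcal C^1$ path in $\Sigma_F$. The coordinates lying in $B$ are constant. At the other coordinates, if there are any, $\pi'$ has a common value $p(t)$. The change of variables formula holds for bounded Borel integrands, since it holds for continuous ones and passes to bounded pointwise limits. It gives
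$$S_{\gamma_Q}(w(1))-S_{\gamma_Q}(w(0))=\int_0^1\big(Q(p(t))-p(t)\big)\big(x'(t)+y'(t)+z'(t)\big)\,dt=0,$$
because $x(t)+y(t)+z(t)=b$. Thus the continuous function $S_{\gamma_Q}$ takes finitely many values on $\Sigma_F$, and so it is constant on each connected component of $\Sigma_F$.

Choose one triple in each component of each $\Sigma_F$. Let $X$ consist of $0$, $1$ and the fractional parts of the coordinates of these triples. If $\gamma_Q$ vanishes on $X$, then it is periodic and $S_{\gamma_Q}$ vanishes on every $\Sigma_F$. By periodicity, $S_{\gamma_Q}$ vanishes at all stationary triples, and Lemma 6 applies.

In the polynomial case, $B$ can be chosen with $O(k)$ points modulo 1. The faces above then belong to an arrangement of $O(k)$ lines in the plane $T$, so there are $O(k^2)$ of them. Each $\Sigma_F$ is defined by a bounded number of polynomial equations and inequalities of degree at most $d$ in two variables. Such a set has $O(d^2)$ connected components [6, Chapter 7]. □

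### 2.3 Choosing finitely many slopes at random

The next lemma is a form of the integral representation for moment problems [14]. We derive it from Choquet's theorem [13]: every point of a metrizable compact convex set is the barycenter of a probability measure on the extreme points.

**Lemma 8.** *Let $A\subseteq\mathbb R$ be a Borel set and let $v:A\to\mathbb R^r\setminus\{0\}$ be Borel and Lebesgue integrable. There is a random nonnegative measure $\nu$, supported on at most $r+1$ points of $A$, such that:*

(i) *$\int v\,d\nu=\int_Av(t)\,dt$ for every outcome;*

(ii) *$\mathbb E\int f\,d\nu=\int_Af(t)\,dt$ for every Borel function $f$ that is nonnegative or integrable.*

*Proof.* Let $K$ be the product of $[-\infty,\infty]$ and the unit sphere of $\mathbb R^r$. Define $\iota:A\to K$ by $\iota(t):=(t,v(t)/\|v(t)\|)$, and let $\mu$ be the image under $\iota$ of the finite measure $\|v(t)\|\,dt$.

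Consider the nonnegative measures on $K$ that have the same mass as $\mu$ and the same integral of the second coordinate. They form a convex set, which is compact and metrizable in the weak* topology. An extreme point of this set has at most $r+1$ points in its support. Indeed, otherwise there are $r+2$ disjoint Borel sets of positive measure. As there are only $r+1$ constraints, we can preserve them while multiplying the measure on these sets by factors $1\pm c_j$, with the $c_j$ small and not all zero.

By Choquet's theorem, there is a random extreme point $\tilde\mu$ with $\mathbb E\int g\,d\tilde\mu=\int g\,d\mu$ for all continuous $g$. By the monotone class theorem, this extends to all nonnegative Borel $g$. The set $\iota(A)$ is Borel and its complement is $\mu$-null. Hence, after discarding an event of probability zero, $\tilde\mu$ is supported in $\iota(A)$. The measure defined by $\nu(\{t\}):=\tilde\mu(\{\iota(t)\})/\|v(t)\|$ for $t\in A$ satisfies (i) and (ii). □

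### 2.4 Defining the piecewise linear functions

*Proof of Theorem 2.* Let $0=x_0<\dots<x_r=1$ be the points of the set $X$ in Lemma 7. Define
$$h(t,p):=\mathbf 1_{\{t<p\}}-\mathbf 1_{\{t<0\}},\qquad L_t(x):=\int_0^xh(t,\pi'(u))\,du\quad(x\in[0,1]).$$
We have $\int h(t,p)\,dt=p$ and $\int|h(t,p)|\,dt=|p|$. By Fubini's theorem, $t\mapsto L_t(x)$ is integrable, with integral $\int_0^x\pi'(u)\,du$. Put
$$v(t):=(L_t(x_1),\dots,L_t(x_r)),\qquad A:=\{t:v(t)\ne0\}.$$
For fixed $t$, the function $h(t,\cdot)$ does not change sign, so $L_t$ is monotone. In particular, $L_t$ is identically zero when $t\notin A$.

Let $\nu$ be given by Lemma 8, and set $Q(p):=\int h(t,p)\,d\nu(t)$. This is a nondecreasing function with at most $r+2$ values. For $x\in[0,1]$,
$$\gamma_Q(x)=\int L_t(x)\,d\nu(t)-\int_AL_t(x)\,dt.$$
By Lemma 8 (i), $\gamma_Q$ vanishes on $X$, so $\varphi:=\pi+\gamma_Q$ is minimal by Lemma 7. By Lemma 8 (ii), $\mathbb E\varphi(x)=\pi(x)$ for every $x$. Since $\gamma_Q$ is continuous, $\varphi$ is continuous wherever $\pi$ is.

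By (T2), we can split $[0,1]$ into $M$ intervals on whose interiors $\pi$ is $\mathcal C^1$ and $\pi'$ is monotone. On each interior, $\varphi$ is an indefinite integral of $Q\circ\pi'$, which is monotone and takes at most $r+2$ values. Hence $\varphi$ is piecewise linear with at most $N:=M(r+2)$ pieces. In the polynomial case, $M=O(kd)$ and $r=O(k^2d^2)$. □

**Corollary 9.** *Every tame one-row extreme function, continuous or not, is piecewise linear.*

*Proof.* An extreme function $\pi$ is minimal, so $\pi=\mathbb E\varphi$ as in Theorem 2. Suppose that $\varphi(x)$ is not almost surely constant for some $x$. Conditioning on the event $\{\varphi(x)>\pi(x)\}$ and on its complement writes $\pi$ as a proper convex combination of two distinct valid functions, a contradiction. Hence some outcome $\varphi$ agrees with $\pi$ at all rational points. Both functions are continuous outside a finite subset of $[0,1]$, so $\pi$ is piecewise linear. □

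## 3 Valid functions and cutting planes

Every valid function lies above a minimal one, but the usual proof by Zorn's lemma does not preserve tameness. We use the subadditive closure instead, followed by a symmetrization (compare [5]).

**Lemma 10.** *Let $\pi$ be a tame one-row valid function. Either the valid function $\min\{\pi,1\}$ is piecewise linear, or there is a tame minimal function $\tilde\pi\le\pi$.*

*Proof.* We may assume that $\pi\le1$. Let $Z$ be the set of points $z\in[0,1)$ at which one of $\pi(z)$, $\pi(z+)$, $\pi(z-)$ is zero. A valid function cannot vanish on an interval, so $Z$ is finite by (T1) and (T2).

Suppose first that some $z\in Z$ is irrational. If $\pi(z+)=0$, choose $k\ge1$ with $b\equiv kz+u\pmod 1$, where $u>0$ is small. Then $b$ is congruent to the sum of $k-1$ copies of $z+\varepsilon$ and one copy of $z+u-(k-1)\varepsilon$. For small $\varepsilon>0$ this contradicts validity. The case $\pi(z-)=0$ is excluded in the same way. Hence $\pi(z)=0$, and validity gives $\pi=1$ on the set $b-z\mathbb Z_+$, which is dense modulo 1. By (T1), $\pi=1$ outside a finite subset of $[0,1]$, so $\pi$ is piecewise linear.

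We now assume that $Z\subseteq\frac1q\mathbb Z$ for some positive integer $q$. Define
$$\sigma(x):=\inf\Big\{\sum_{i=1}^m\pi(x_i):m\ge0,\ \sum_{i=1}^mx_i\equiv x\pmod 1\Big\}.$$
This function is subadditive, with $\sigma\le\pi$, $\sigma(0)=0$ and $\sigma(b)\ge1$.

**Claim.** *The function $\sigma$ is tame.*

*Proof of claim.* Choose $\eta\in(0,\frac1{2q})$ so small that the following holds. For each $z\in Z$, and each side of $z$ on which $\pi$ tends to zero, the function $g(u):=\pi(z\pm u)$ is positive and either convex or concave on $(0,\eta)$.

If $g$ is convex, let $c:=\lim_{u\to0^+}g(u)/u$. For $k\equiv1\pmod q$ we have $\sigma(z\pm u)\le kg(u/k)$, and therefore $\sigma(z\pm u)\le cu\le g(u)$. We may thus replace $g(u)$ with $cu$ without changing $\sigma$. The new function is tame and valid, so $c>0$. Hence we can assume that all the functions $g$ are concave, and therefore subadditive.

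Consider a sum of cost at most 1 in the definition of $\sigma(x)$. Call a term *small* if it is a zero of $\pi$, or if it has the form $z\pm u$, with $0<u<\eta/(q+1)$, on one of the sides above. Any $q$ copies of a zero of $\pi$ can be deleted. Any $q+1$ small terms $z\pm u_i$ on the same side of $z$ can be replaced with the single term $z\pm\sum_iu_i$. These operations reduce the number of terms and do not increase the cost. When neither applies, at most $3q|Z|$ small terms remain.

By compactness and the definition of $Z$, every other term costs at least some fixed $\delta>0$. The infimum can therefore be restricted to $m\le3q|Z|+1/\delta$, and the claim follows from (T1). ⋄

Since $\sigma(x)+\sigma(b-x)\ge1$, we can define a tame symmetric function by
$$\tilde\pi(x):=\begin{cases}\sigma(x)&\text{if }\sigma(x)<1/2,\\1-\sigma(b-x)&\text{if }\sigma(b-x)<1/2,\\1/2&\text{otherwise.}\end{cases}$$
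It is nonnegative, vanishes at $0$, and satisfies $1-\sigma(b-x)\le\tilde\pi(x)\le\sigma(x)$.

Let $(x,y,z)\in T$. If $\tilde\pi\ge1/2$ at two coordinates, then $S_{\tilde\pi}(x,y,z)\ge1$. Otherwise $\tilde\pi<1/2$ at two coordinates, say $x$ and $y$, and
$$S_{\tilde\pi}(x,y,z)\ge\sigma(x)+\sigma(y)+1-\sigma(x+y)\ge1.$$
By Theorem 1, $\tilde\pi$ is minimal. □

*Proof of Theorem 3.* By Lemma 10 and Theorem 2, $\pi\ge\mathbb E\varphi$ for a random piecewise linear valid function $\varphi\le1$ with at most $N$ pieces, where $N$ depends only on $\pi$. The mean of a bounded random vector in $\mathbb R^m$ lies in the convex hull of its values. Applying this to $(\varphi(r_1),\dots,\varphi(r_m))$, we obtain (i) from Carathéodory's theorem.

If (1) defines a facet, every cut with positive weight in this combination holds with equality on the facet. As the facet spans $\mathbb R^m$ linearly, such a cut coincides with (1). This proves (ii). □

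## 4 Piecewise $\mathcal C^2$ functions

Here the set of stationary triples may have infinitely many components. We therefore apply Lemma 8 separately to countably many sets of slopes.

*Proof of Theorem 4.* We keep the notation of Section 2 and fix $\Lambda>\sup|\pi'|$. Let $P$ consist of $\pm\Lambda$, the one-sided derivatives of $\pi$ at the points of $B$, and the values of $\pi'$ at the zeros of $\pi''$. This set is compact, and it has measure zero by Sard's theorem.

Let $H=(\alpha,\beta)$ be a component of $[-\Lambda,\Lambda]\setminus P$. Let $J$ be a component of the open set $\{x\in D\cap[0,1]:\pi'(x)\in H\}$. Then $\pi''\neq0$ on $J$, and the limits of $\pi'$ at the ends of $J$ are not in $H$. Hence $\pi'$ maps $J$ diffeomorphically onto $H$ (compare [7, Lemma 6]). Each such $J$ has length at least $(\beta-\alpha)/\sup|\pi''|$, so there are finitely many of them.

Let $x_1,\dots,x_M:H\to[0,1]$ list the inverses of these diffeomorphisms, together with the constant functions with values in $B\cap[0,1)$. They extend continuously to $[\alpha,\beta]$.

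For every sum $s=x_i+x_j+x_k$ and every $c\in(b+\mathbb Z)\cap[0,3]$, partition $H$ into the set $\{s=c\}$ and the components of $\{s\ne c\}$. The common refinement of these finitely many partitions is a countable Borel partition of $H$. Apply Lemma 8, with $v=(1,x_1,\dots,x_M)$, to each of its classes $A$. Do this for every $H$, making all the choices independently, and let $\nu$ be the sum of the resulting measures. Let $\lambda$ be $\nu$ minus the Lebesgue measure on $[-\Lambda,\Lambda]$, and put
$$Q(p):=-\Lambda+\nu((-\infty,p)),\qquad\gamma:=\gamma_Q.$$

Since $\lambda(H)=0$ for every $H$, we have $Q(p)=p$ for $p\in P$, and $Q(p)-p=\lambda((\alpha,p))$ for $p\in H$. By Fubini's theorem, for $p\in(\alpha,\beta]$,
$$\gamma(x_i(p))-\gamma(x_i(\alpha))=\int_\alpha^p\lambda((\alpha,t))\,x_i'(t)\,dt=\int_{(\alpha,p)}\big(x_i(p)-x_i(t)\big)\,d\lambda(t).\tag{2}$$
For $p=\beta$ this is zero by Lemma 8 (i). Thus the integrand defining $\gamma$ has integral zero over each interval $J$, and it vanishes almost everywhere outside these intervals. It follows that $\gamma$ vanishes at every point of $[0,1]$ that lies in no $J$. In particular, $\gamma(1)=0$ and $\gamma(x_i(\alpha))=0$.

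Take a stationary triple. If it has no coordinate in $D$, or if its common slope is in $P$, then $\gamma$ vanishes at all three coordinates. Otherwise the common slope $p$ lies in some $H$, and the triple is congruent to some $(x_i(p),x_j(p),x_k(p))$. With $s:=x_i+x_j+x_k$ and $c:=s(p)\in b+\mathbb Z$, equation (2) shows that the value of $S_\gamma$ at the triple is
$$\sum_A\int_{A\cap(\alpha,p)}(c-s(t))\,d\lambda(t).$$
Each class $A$ is contained in $\{s=c\}$ or lies entirely on one side of $p$. In the first case the integrand is zero. In the second case $A\cap(\alpha,p)$ is empty or equal to $A$, and the integral is zero by Lemma 8 (i). By Lemma 6, $\varphi:=\pi+\gamma$ is minimal.

For $x\in[0,1]$ we have $\gamma(x)=\int\ell_x(t)\,d\lambda(t)$, where $\ell_x(t)$ is the measure of $\{u\in[0,x]:\pi'(u)>t\}$. Lemma 8 (ii) then gives $\mathbb E\varphi=\pi$.

Finally, $\varphi'=-\Lambda+\sum_t\nu(\{t\})\mathbf 1_{\{\pi'>t\}}$ almost everywhere. For $t\notin P$, let $m(t)$ be the number of solutions of $\pi'(x)=t$ in $D\cap[0,1]$. On $[0,1]$, the function $\mathbf 1_{\{\pi'>t\}}$ is a step function with at most $m(t)+|B\cap[0,1]|$ jumps. The measure $\nu$ has mass $2\Lambda$, and
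$$\mathbb E\int m\,d\nu=\int m(t)\,dt\le\int_0^1|\pi''(x)|\,dx<\infty.$$
Therefore $\varphi$ almost surely has the required form. □

If $\pi$ is extreme, the argument of Corollary 9 shows that it coincides with some outcome $\varphi$. Its distributional second derivative is then purely atomic, so $\pi''=0$ on $D$. This recovers the theorem of [7].

Theorem 2 also gives an approximate representation of smooth functions with finitely many pieces.

**Corollary 11.** *Let $\pi$ be a piecewise $\mathcal C^r$ one-row minimal function, with $r\ge1$. As $N\to\infty$, it lies within uniform distance $O(N^{-r/3})$ of an average of (possibly discontinuous) piecewise linear minimal functions with at most $N$ pieces. The constant depends on $\pi$ and $r$.*

*Proof.* By Jackson's theorem, there is a periodic function $f$, equal to $\pi$ on $B$ and to a polynomial of degree at most $d$ on each other cell, with $|f-\pi|\le\eta=O(d^{-r})$. Replacing $f(x)$ with $(f(x)+1-f(b-x))/2$ makes it symmetric.

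Let $g$ equal $0$ on $\mathbb Z$, $1$ on $b+\mathbb Z$, and $1/2$ elsewhere. At a triple of $T$ with an integer coordinate, $S_f=S_g=1$. At any other triple, $S_f\ge1-3\eta$ and $S_g\ge3/2$. Hence $(f+6\eta g)/(1+6\eta)$ is minimal and within $7\eta$ of $\pi$. Theorem 2 applies to it with $N=O(d^3)$. □

## 5 Two counterexamples

In this section $n\ge1$ is arbitrary and $\|\cdot\|$ is the maximum norm. A periodic function is piecewise linear if $[0,1]^n$ is a finite union of relatively open polyhedra on each of which it is affine. A triple in $T$ is *tight* for $\pi$ if $S_\pi=1$ there. We write $a_+:=\max\{a,0\}$.

### 5.1 Building minimal functions from local data

We insert prescribed pieces into a function that equals $1/2$ away from $0$ and $b$. In one row, this base function is used in [5].

**Lemma 12.** *Let $f_i,g_j,h_{ij}$, with $i,j$ ranging over finite sets, be Lipschitz functions defined near $0\in\mathbb R^n$ and vanishing at $0$. Assume that*
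$$f_i(x)+g_j(y)+h_{ij}(z)\ge0\tag{3}$$
*for all small $x,y,z$ with $x+y+z=0$. Then there are a Lipschitz minimal function $\pi$ and points $a_i,a'_j,a''_{ij}$, with $a_i+a'_j+a''_{ij}=b$, such that for small $x$*
$$\pi(a_i+x)=\tfrac13+f_i(x),\qquad\pi(a'_j+x)=\tfrac13+g_j(x),\qquad\pi(a''_{ij}+x)=\tfrac13+h_{ij}(x).$$
*If $n=1$ and the data are piecewise $\mathcal C^\infty$, so is $\pi$. If the data are quadratic polynomials, $\pi$ has the form described in Theorem 5 (ii).*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors. Choose small real numbers $\xi_i,\eta_j$ that are linearly independent over $\mathbb Q$, and define the *centers*
$$a_i:=\tfrac b3+\xi_i\mathbf e_1,\qquad a'_j:=\tfrac b3+\eta_j\mathbf e_1,\qquad a''_{ij}:=\tfrac b3-(\xi_i+\eta_j)\mathbf e_1.$$
Three centers, with repetitions allowed, have their sum in $b+\mathbb Z^n$ only if they are $a_i,a'_j,a''_{ij}$ for some $i,j$. For a center $a$, denote by $f_a$ the function assigned to it.

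Choose $\rho>0$ so small that the following hold:

- the closed balls of radius $2\rho$ around $0$, $b$, the centers $a$ and the points $b-a$, together with their integer translates, are pairwise disjoint;
- for arguments of norm at most $2\rho$, inequality (3) holds and $|f_a|\le1/12$;
- if $a,a',a''$ are centers, $\|x\|,\|y\|,\|z\|\le2\rho$ and $(a+x)+(a'+y)+(a''+z)\in b+\mathbb Z^n$, then $a+a'+a''=b$ and $x+y+z=0$;
- the number $K:=1/(4\rho)$ exceeds the Lipschitz constants of all the $f_a$.

For $\|x\|\le2\rho$ and every center $a$, put
$$w(x):=\big(\tfrac12-2K\|x\|\big)_+,\qquad w(a+x):=\big(\tfrac16-f_a(x)-K(\|x\|-\rho)_+\big)_+.$$
Both expressions vanish when $\|x\|=2\rho$. Extend $w$ periodically, set it to zero elsewhere, and define
$$\pi(x):=\tfrac12-w(x)+w(b-x).$$
This function is symmetric and $2K$-Lipschitz, with $\pi(0)=0$. It has the prescribed values within distance $\rho$ of the centers.

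Let $(x,y,z)\in T$. Suppose that one coordinate, say $x$, has a representative modulo $\mathbb Z^n$ with $\|x\|\le\rho$. Then $\pi(x)=2K\|x\|$, while
$$\pi(y)+\pi(z)=1+\pi(y)-\pi(x+y)\ge1-2K\|x\|.$$
Otherwise all three values of $\pi$ are at least $1/4$. If one of them is at least $1/2$, their sum is at least 1. If none is, all three coordinates lie in balls around centers, and (3) gives $S_\pi(x,y,z)\ge1$. Hence $\pi$ is minimal.

The last two assertions follow from the formula for $w$. For $n=1$, note that $f_a(x)+K(|x|-\rho)$ is strictly monotone on $[\rho,2\rho]$ and on $[-2\rho,-\rho]$, so taking the positive part creates only finitely many breakpoints. □

**Lemma 13.** *Let a continuous minimal function $\pi$ be the average of a random piecewise linear minimal function $\varphi$. Almost surely, $\varphi$ is continuous and every triple $(x,y,z)$ that is tight for $\pi$ is tight for $\varphi$. For such a triple, $u\mapsto\varphi(x+u)+\varphi(y-u)$ is minimized at $u=0$. In particular, $\nabla\varphi(x)=\nabla\varphi(y)$ whenever both gradients exist.*

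*Proof.* By Fatou's lemma, almost surely $\liminf_{k\to\infty}\varphi(\pm\mathbf e_l/k)=0$ for every $l$. Since $\varphi$ is piecewise linear, $\varphi(t\mathbf e_l)\to0$ as $t\to0$. Subadditivity then gives continuity at $0$, and hence everywhere.

At a triple that is tight for $\pi$, the random variable $S_\varphi$ is at least 1 and has mean 1, so it equals 1 almost surely. Apply this to a countable dense set of tight triples and use continuity. The remaining assertions follow from $S_\varphi(x+u,y-u,z)\ge1$. □

### 5.2 One row

*Proof of Theorem 5 (i).* Let $\chi$ be a $\mathcal C^\infty$ function that is positive on $(1,4)$, vanishes elsewhere, and satisfies $\chi'<0$ on $[3/2,4)$. Define
$$e_1(t):=\sum_{k\ge1}4^{-k^2}\chi(4^kt),\qquad e_2(t):=e_1(2t).$$
These are nonnegative $\mathcal C^\infty$ functions, and they vanish at $0$ with all their derivatives. We have $e_1'<0$ on the intervals $4^{-k}[3/2,4)$ and $e_2'<0$ on the intervals $4^{-k}[3/4,2)$, and each function vanishes at the right ends of its intervals. Hence:

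$(*)$ For every $t_0\in(0,1)$ there are $j\in\{1,2\}$ and $t_1\in(t_0,3t_0)$ such that $e_j(t_1)=0$ and $e_j'<0$ on $[t_0,t_1)$.

For $j\in\{1,2\}$, set
$$f_1(x)=\frac{x^2}2,\qquad f_2(x)=\frac{x^2}4,\qquad g_0(y)=\frac{y^2}2,\qquad g_j(y)=-\frac{y^2}4+e_j(-y),$$
$$h_{10}(z)=-\frac{z^2}4,\qquad h_{20}(z)=-\frac{z^2}6,\qquad h_{2j}(z)=|z|,\qquad h_{1j}(z)=-\min_{|y|\le\varepsilon}\Big(\frac{(z+y)^2}2+g_j(y)\Big).$$
Here $\varepsilon>0$ is so small that the minimized expression has positive second derivative in $y$. By the implicit function theorem, $h_{1j}$ is $\mathcal C^\infty$ near $0$, and $h_{1j}(0)=0$.

Inequality (3) holds near $0$ for all six pairs of indices. With $p_j(t):=g_j'(-t)=t/2-e_j'(t)$, it holds with equality at the following points, for small $t$.

| Pair of indices | Points $(x,y)$ |
|---|---|
| $(1,0)$ | $(t,t)$ |
| $(2,0)$ | $(t,t/2)$ |
| $(1,j)$ | $(p_j(t),-t)$ |
| $(2,j)$ | $(t,-t)$, provided $e_j(t)=0$ |

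Let $\pi$ be the piecewise $\mathcal C^\infty$ function given by Lemma 12. Fix $\delta\in(0,1/6)$ such that, for $0\le t\le6\delta$, these points give tight triples of $\pi$ and $0<p_j'(t)<1$.

Suppose that $\pi$ is an average of piecewise linear minimal functions, and take an outcome $\varphi$ satisfying the conclusions of Lemma 13. Write $F_i(x):=\varphi(a_i+x)$ and $G_j(y):=\varphi(a'_j+y)$, and let $Q$ be the step function $F_1'$. By the first three rows of the table, for all but finitely many $t\in(0,6\delta)$,
$$G_0'(t)=Q(t),\qquad F_2'(t)=Q(t/2),\qquad G_j'(-t)=Q(p_j(t)).$$
Moreover, $u\mapsto F_1(t+u)+G_0(t-u)$ is minimized at $0$, so $Q(t+)\ge Q(t-)$. Thus $Q$ is nondecreasing on $(0,6\delta)$.

By the last row of the table, $F_2(t)+G_j(-t)$ has the same value at $0$ and at every zero $t_1\in(0,6\delta)$ of $e_j$. Therefore
$$\int_0^{t_1}\big(Q(p_j(t))-Q(t/2)\big)\,dt=0.\tag{4}$$

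Assume that $Q$ has a jump in $(0,\delta)$, and let $\tau$ be the first one. Apply $(*)$ with $t_0:=2\tau$. For $0<t<t_0$ we have $Q(t/2)=Q(0+)\le Q(p_j(t))$. This inequality is strict for $t$ close to $t_0$, because $p_j(t_0)>\tau$. For $t_0<t<t_1$ we have $p_j(t)>t/2$, so the integrand is again nonnegative. The integral in (4) is thus positive, a contradiction.

Hence $F_1$ is almost surely affine on $[0,\delta]$, and so is its mean. This is impossible, since the mean is $\frac13+\frac{x^2}2$. □

### 5.3 Two or more rows

*Proof of Theorem 5 (ii).* Let $A_1:=\operatorname{diag}(1,2,\dots,n)$ and $A_2:=I+\mathbf 1\mathbf 1^\top$. These matrices are positive definite, and for $n\ge2$ they have no common eigenvector. For $j\in\{1,2\}$, set
$$f_1(x)=\tfrac12x^\top x,\qquad g_j(y)=\tfrac12y^\top A_jy,\qquad h_{1j}(z)=-\tfrac12z^\top(I+A_j^{-1})^{-1}z.$$
Then $-h_{1j}(z)$ is the minimum of $f_1(x)+g_j(y)$ subject to $x+y=-z$. So (3) holds, with equality when $x=A_jy$. Let $\pi$ be given by Lemma 12, and fix an open ball $U$ around $0$ such that these equalities give tight triples of $\pi$ for all $x\in U$.

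Suppose that $\pi$ is an average of piecewise linear minimal functions, and take an outcome $\varphi$ as in Lemma 13. With $F(x):=\varphi(a_1+x)$ and $G_j(y):=\varphi(a'_j+y)$, we have
$$\nabla G_j(y)=(\nabla F)(A_jy)\quad\text{for almost every }y\in A_j^{-1}U.\tag{5}$$

Assume that $F$ is not affine on $U$. Then near some point of $U$ it consists of two different affine functions meeting along a hyperplane. Since $F$ is continuous, the difference $v\ne0$ of their gradients is normal to this hyperplane. By (5), the gradient of $G_j$ jumps by $v$ across a hyperplane with normal $A_jv$. Since $G_j$ is continuous as well, $A_jv$ is parallel to $v$. This holds for $j=1$ and $j=2$, a contradiction.

Thus $F$ is almost surely affine on $U$, which is impossible because its mean is $\frac13+\frac12x^\top x$. □

## 6 Concluding remarks

Theorem 2 extends to cuts with continuous variables. If $\pi$ is a Lipschitz minimal function, the coefficient of a continuous variable with column $r$ is $\lim_{k\to\infty}2^k\pi(2^{-k}r)$ (see [3]). For a subadditive function this sequence is nondecreasing. By monotone convergence, the averaging identity therefore holds for these coefficients too.

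The number of pieces in Theorem 2 must grow at least linearly in $kd$. Every symmetric function that vanishes on $\mathbb Z$ and takes values in $[1/3,2/3]$ outside $\{0,b\}+\mathbb Z$ is minimal. Using Chebyshev polynomials as pieces, one obtains such functions with total variation of order $kd$. On the other hand, an average of piecewise linear minimal functions with at most $N$ pieces has total variation at most $3N$ on $[0,1]$. We do not know the correct order between $kd$ and $k^3d^3$.

The piecewise linear functions in Theorem 2 are minimal, but we do not claim that they are extreme. It would be interesting to characterize the tame functions that are averages of piecewise linear extreme functions. In view of Theorem 5 (ii), it is also natural to ask how much nonlinear formulas can gain, in two or more rows, over piecewise linear functions of comparable size.

## References

[1] A. Basu, M. Conforti, G. Cornuéjols, and G. Zambelli. A counterexample to a conjecture of Gomory and Johnson. *Mathematical Programming*, 133:25–38, 2012.

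[2] A. Basu, M. Conforti, M. Di Summa, and J. Paat. Extreme functions with an arbitrary number of slopes. arXiv:1701.06700.

[3] A. Basu, M. Conforti, M. Di Summa, and J. Paat. The structure of the infinite models in integer programming. arXiv:1612.06288.

[4] A. Basu, R. Hildebrand, and M. Köppe. Light on the infinite group relaxation, I and II. *4OR*, 14, 2016. arXiv:1410.8584.

[5] A. Basu, R. Hildebrand, and M. Molinaro. Minimal cut-generating functions are nearly extreme. arXiv:1701.06698.

[6] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.

[7] M. Di Summa. Piecewise smooth extreme functions are piecewise linear. *Mathematical Programming*, 179:265–293, 2020.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] L. van den Dries, A. Macintyre, and D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Annals of Mathematics*, 140:183–205, 1994.

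[10] R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra, I. *Mathematical Programming*, 3:23–85, 1972.

[11] R. E. Gomory and E. L. Johnson. Some continuous functions related to corner polyhedra, II. *Mathematical Programming*, 3:359–389, 1972.

[12] R. E. Gomory and E. L. Johnson. T-space and cutting planes. *Mathematical Programming*, 96:341–375, 2003.

[13] R. R. Phelps. *Lectures on Choquet's Theorem*, second edition. Springer, 2001.

[14] H. von Weizsäcker and G. Winkler. Integral representation in the set of solutions of a generalized moment problem. *Mathematische Annalen*, 246:23–32, 1979.
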